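# How Much Does Quantizing a Long Context Cost in Next-Token Prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer that predicts a continuous-valued sequence reads quantized observations, and the available bound on the resulting error grows linearly with the context length. We determine the worst case of this error for stationary finite-valued sources seen through a memoryless channel. With unlimited context, the largest excess log-loss equals Wyner's secrecy capacity, with the token in the role of the eavesdropper. More generally, we find the exact limiting loss when $M$ tokens compete with $\theta M$ raw observations. It rises from the secrecy capacity at $\theta=0$ to the Shannon capacity at $\theta=1$. For equal windows and cells of width $1/s$, the worst-case loss has order $\min\{1,M/s^2\}$ over Lipschitz channels. For each smooth, positive and informative channel on a torus it has order $\min\{1,\sqrt M/s^2\}$, so the critical context length is $s^4$. We also characterize the possible joint laws of the raw and tokenized predictions, and obtain an error bound for trained Transformers whose quantization term does not depend on $M$.

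## 1 Introduction

A Transformer working with tokens does not see a real-valued observation. It sees the index of the cell in which the observation falls. One token discards little, but a long context contains many. Do the losses add up?

The question arises from the work of Akman, Feldman Starosta, Saldi and Yüksel [1]. In their model, a finite-valued latent process is observed through a memoryless channel, the observations are quantized at resolution $1/s$, and a Transformer reads the last $M$ tokens. They bound the total variation error caused by quantizing the context by
$$
\frac{2ML_\psi}{q_{\min}\,s},\tag{1}
$$
where $L_\psi$ is a Lipschitz constant and $q_{\min}$ a lower bound for the channel densities. Their memory error falls with $M$ while (1) grows. For a fixed vocabulary, the guarantee becomes void once $M$ is of order $s$.

The answer depends on what the tokens are compared with. Against the same number of raw observations, the losses do add up, although more slowly than (1) suggests. A long enough window can lose all of its predictive value. If the tokenized window is longer by a constant factor, the losses do not add up at all.

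The extremal sources are error-correcting codes. A source can emit codewords that the raw observer decodes part of the way through, while the token observer sees what looks like independent noise. This is how the wiretap channel enters the problem.

### 1.1 Related Works

**Memory in prediction.** Bounds on the cost of a finite window by the chain rule for information appear in Birch [2], Sharan, Kakade, Liang and Valiant [16], Han, Jiang and Wu [8], and Park and Tu [14]. These works truncate the context without coarsening it. Our Proposition 3.1 applies the same kind of summation to two observers at once.

**Quantized observations and tokenization.** Time-uniform perturbation bounds for filters are classical under mixing assumptions [13]. For observation quantization in partially observed control, see [4] and its references. Hu, Liu and Fu [11] study the finite-sample cost of a scalar vocabulary for time series. Jafari Fesharaki, Rami and Tchamkerten [12] study how fragmenting or grouping the symbols of a Markov source changes its finite-context loss. For general stationary latent sources, (1) is the best explicit bound we know, and we know of no earlier lower bound on the accumulation.

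**Beliefs and secrecy.** Gossner and Tomala [6] characterize by an entropy inequality the long-run beliefs of two observers, one who sees a finite-valued process and one who sees a function of it. For a noiseless channel, our Theorem 3.3 and the value in Theorem 3.2(i) are essentially consequences of their theorem. Here both observers see the source through noise, and the source cannot react to that noise. The idea of letting earlier blocks announce the distributions used in later ones comes from [5, 6].

Secrecy capacity is due to Wyner [17]. We use soft covering [7, 18] in the relative entropy form of [9, 10]. Reconstruction from binned data by a triangular kernel was used by Carter [3] to compare statistical experiments.

### 1.2 Contributions

Let $G(m,M)$ be the largest amount, over stationary ergodic sources, by which the optimal log-loss from $M$ tokens exceeds the optimal log-loss from $m$ raw observations. Write $Z$, $Y$ and $T$ for a latent letter, its observation and its token.

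1. **An exact formula.** If $m\to\infty$ and $m/M\to\theta<1$, then
$$
G(m,M)\to\max_{\mathrm{Law}(Z)}\min\Big\{I(Z;Y),\ \frac{I(Z;Y\mid T)}{1-\theta}\Big\}.
$$
At $\theta=1$ the limit is the Shannon capacity, unless $T$ is a sufficient statistic. No regularity or mixing is assumed (Theorem 3.2).

2. **All pairs of predictions.** With unlimited context, a martingale condition and one information inequality describe the closure of the set of joint laws of the two predictions. This gives the exact worst case of the total variation error studied in [1] (Theorem 3.3).

3. **Sharp accumulation rates.** In expectation, (1) improves to order $\sqrt M/s$, and this is optimal for Lipschitz channels (Theorem 4.1). For a fixed smooth channel, $G(M,M)\asymp\min\{1,\sqrt M/s^2\}$ (Theorem 4.2).

4. **Trained Transformers.** For stationary ergodic sources, the quantization term in the bound of [1] can be made $O(1/s)$ uniformly in $M$ (Corollary 5.1).

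## 2 Prediction from Raw and Quantized Contexts

Let $S$ be a finite set and $\mathbb Y$ a compact metric space with a reference probability measure $\mu$. A channel $Q$ from $S$ to $\mathbb Y$ has densities $\psi(\cdot\mid z)$. A *source* is an $S$-valued process $\{Z_r\}$. Given the source, the observations $Y_r\sim Q(\cdot\mid Z_r)$ are independent. A *quantizer* is a measurable map $q$ from $\mathbb Y$ to a finite set, and the tokens are $T_r=q(Y_r)$. Stationary sources are indexed by $\mathbb Z$. Logarithms are natural, $D$ is relative entropy, and $\|\cdot\|_{\rm TV}$ is half the $L^1$ norm.

For one use of the channel with $Z\sim p\in\mathcal P(S)$, put
$$
I_Y(p)=I(Z;Y),\qquad I_T(p)=I(Z;T),\qquad W(p)=I_Y(p)-I_T(p)=I(Z;Y\mid T).
$$
These functions are continuous and concave, with values in $[0,\log|S|]$. Concavity of $W$ follows from $I(Z;Y\mid T)=I(A;Y\mid T)+I(Z;Y\mid T,A)$, which holds for every Markov chain $A\to Z\to Y$. The *Shannon capacity* and the *secrecy capacity* are
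$$
C_Y=\max_pI_Y(p),\qquad C_W=\max_pW(p).
$$

**Definition 2.1.** The raw and tokenized predictive distributions are
$$
P_r^m=\Pr(Y_{r+1}\in\cdot\mid Y_{r-m+1:r}),\qquad P_r^{M,q}=\Pr(Y_{r+1}\in\cdot\mid T_{r-M+1:r}),
$$
and $P_r=\Pr(Y_{r+1}\in\cdot\mid Y_{0:r})$. For a stationary source and $0\le m,M\le\infty$, set
$$
\pi_m=\Pr(Z_1\in\cdot\mid Y_{-m+1:0}),\qquad \hat\pi_M=\Pr(Z_1\in\cdot\mid T_{-M+1:0}),
$$
$$
a_m=\mathbb E\,I_Y(\pi_m),\qquad \hat a_M=\mathbb E\,I_Y(\hat\pi_M).
$$
For $m\le M$, let $G(m,M)=\sup(\hat a_M-a_m)$, the supremum being over stationary ergodic sources.

The numbers $a_m$ and $\hat a_M$ are the expected log-losses of $P_0^m$ and $P_0^{M,q}$, measured relative to a predictor that knows $Z_1$. Both sequences are nonincreasing by concavity. They converge to $a_\infty$ and $\hat a_\infty$ by martingale convergence. The chain rule gives
$$
\hat a_M-a_m=\mathbb E\,D(P_0^m\,\|\,P_0^{M,q})\ge0\quad(M\le m),\qquad \sum_{j=0}^Ma_j=I(Z_{0:M};Y_{0:M}).\tag{2}
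$$
The memory gap and the approximation error of [1] are
$$
\Delta_m=a_m-a_\infty,\qquad F(M,q)=\sup_{r\ge M}\mathbb E\|P_r-P_r^{M,q}\|_{\rm TV}.
$$

The following conditions, taken from [1], are used only where stated.

**Assumption 2.2.** The densities satisfy $\psi\ge q_{\min}>0$ and are $L_\psi$-Lipschitz in $y$. Every cell of $q$ has positive $\mu$-measure and diameter at most $2/s$.

## 3 The Exchange between Resolution and Context Length

### 3.1 The worst-case log-loss

We begin with a bound that holds for each source.

**Proposition 3.1.** For a stationary source with $Z_0\sim p$ and $0\le m\le M<\infty$,
$$
\hat a_M-a_m\le\min\Big\{I_Y(p),\ \frac{M+1}{M-m+1}\,W(p)\Big\}.
$$

For long windows this bound is exact in the worst case, including its constant.

**Theorem 3.2.** For every channel and every quantizer:

(i) $G(\infty,\infty)=C_W$.

(ii) Suppose $C_W>0$. If $m\le M<\infty$, $m\to\infty$ and $m/M\to\theta\in[0,1]$, then
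$$
G(m,M)\to\Gamma(\theta):=\begin{cases}\displaystyle\max_p\min\Big\{I_Y(p),\frac{W(p)}{1-\theta}\Big\},&\theta<1,\\[2mm] C_Y,&\theta=1.\end{cases}
$$

If $C_W=0$, then $G$ vanishes. When $C_W$ is small, $\Gamma$ is small except near $\theta=1$. At $\theta=1$, an arbitrarily fine quantizer that is not sufficient can cost the whole advantage of knowing the next latent letter. This is consistent with (i) because the worst source depends on $M$.

### 3.2 The joint law of the two predictions

Other loss functions require more than the value of $\hat a_\infty-a_\infty$. Let $\mathcal R$ be the set of laws of pairs $(U,V)$ in $\mathcal P(S)^2$ such that
$$
\mathbb E[U\mid V]=V,\qquad \mathbb E\,I_Y(U)\ge\mathbb E\,I_T(V).\tag{3}
$$

**Theorem 3.3.** Suppose $C_W>0$ and $I_T\not\equiv0$. Then $\mathcal R$ is the weak closure of the set of laws of $(\pi_\infty,\hat\pi_\infty)$ over stationary ergodic sources. In particular,
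$$
\sup_{\rm sources}\ \lim_{M\to\infty}F(M,q)=\max_{\mathcal R}\ \mathbb E\|UQ-VQ\|_{\rm TV}.
$$

## 4 Accumulation at Equal Window Lengths

Theorem 3.2 shows that the loss at equal windows eventually becomes macroscopic. We now determine how quickly this happens.

### 4.1 The case of Lipschitz channels

**Theorem 4.1.** (i) Under Assumption 2.2, $C_W\le L_\psi^2/(q_{\min}s^2)$. For every source, stationary or not, and every $r\ge M$,
$$
\mathbb E\,D(P_r^M\|P_r^{M,q})\le MC_W,\qquad \mathbb E\|P_r^M-P_r^{M,q}\|_{\rm TV}\le\sqrt{\frac M{2q_{\min}}}\ \frac{L_\psi}s.
$$

(ii) There is an absolute constant $c>0$ with the following property. Let $M\ge2$, and let $q$ divide the circle $\mathbb R/\mathbb Z$ into $s$ equal arcs. Then some channel with $|S|=4$, $q_{\min}=1/2$, $L_\psi\le4$ and some stationary ergodic source satisfy
$$
\mathbb E\|P_r^M-P_r^{M,q}\|_{\rm TV}\ge c\min\{1,\sqrt M/s\}.
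$$

By Pinsker's inequality, the order $\min\{1,M/s^2\}$ in relative entropy is also sharp. The bound (1) holds for each individual window, whereas ours holds in expectation. The expectation is what enters the final theorems of [1].

### 4.2 The case of smooth channels

The channel in Theorem 4.1(ii) oscillates at the scale of the cells. For a fixed smooth channel the exponent changes.

**Theorem 4.2.** Let $\mathbb Y=(\mathbb R/\mathbb Z)^d$ with Lebesgue measure, and let $q$ be the partition into $s^d$ cubes of side $1/s$. Suppose the densities $\psi(\cdot\mid z)$ are positive, of class $C^2$, and not all equal. There are constants $c,C,s_0>0$, depending only on the channel, such that for all $M\ge1$ and $s\ge s_0$,
$$
c\min\Big\{1,\frac{\sqrt M}{s^2}\Big\}\le G(M,M)\le C\min\Big\{1,\frac{\sqrt M}{s^2}\Big\}.
$$
The upper bound also holds for $\mathbb E\,D(P_r^M\|P_r^{M,q})$ under every nonstationary source.

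The predictive densities here are bounded above and below, so $2\|\cdot\|_{\rm TV}^2\le D\le C\|\cdot\|_{\rm TV}$. Hence, in either metric, the worst-case expected error tends to zero if and only if $M/s^4\to0$.

## 5 Performance of Trained Transformers

Let $\mathsf T(\cdot\mid w)$ be the next-token distribution that a Transformer returns on a window $w$ of $M$ tokens. As in [1], let $\Xi$ turn a distribution on tokens into one on $\mathbb Y$ by spreading each mass over its cell in proportion to $\mu$. Define the training error
$$
\epsilon(\mathsf T)=\mathbb E\big\|q_\#P_0^{M,q}-\mathsf T(\cdot\mid T_{-M+1:0})\big\|_{\rm TV}.
$$

**Corollary 5.1.** Under Assumption 2.2, for every stationary ergodic source and every $\mathsf T$,
$$
\sup_{r\ge M}\mathbb E\big\|P_r-\Xi\,\mathsf T(\cdot\mid T_{r-M+1:r})\big\|_{\rm TV}\le\underbrace{\sqrt{\Delta_{\lfloor M/2\rfloor}/2}}_{\text{memory}}+\underbrace{\big(1+q_{\min}^{-1/2}\big)\frac{L_\psi}s}_{\text{quantization}}+\underbrace{\epsilon(\mathsf T)}_{\text{training}}.
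$$

For fixed $M$ and $s$, the proof of the theorem in [1, §5.1] shows that their dynamic programming scheme drives $\epsilon(\mathsf T)$ to zero almost surely. The sample size grows first, followed by the grid levels and the attention sharpness. Thus one resolution $s=O(1/\varepsilon)$ keeps the quantization term below $\varepsilon$ for all stationary ergodic sources and all context lengths.

For the possibly nonstationary Markov sources of [1, §5.2], Theorem 4.1 replaces (1) by $O(\sqrt M/s)$. For smooth channels, Theorem 4.2 replaces it by $O(M^{1/4}/s)$.

## 6 Conclusion

The worst-case cost of tokenizing an unlimited context is the secrecy capacity of the observation against its token. Finite windows pay a bounded multiple of this cost when the tokenized window is proportionally longer. With equal windows the cost accumulates, and it becomes macroscopic at $M\asymp s^2$ over Lipschitz channels and at $M\asymp s^4$ for a smooth channel. For smooth channels below that threshold we have determined the order of the log-loss. The exact order of the total variation error remains open.

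## Appendix A. Proofs of the Results in Section 3

### A.1 Auxiliary Results

**Lemma A.1.** For $m\le M<\infty$, the suprema of $\hat a_M-a_m$ and of $\mathbb E\|P_0^M-P_0^{M,q}\|_{\rm TV}$ over stationary sources are unchanged if we restrict to $M$th order Markov chains with strictly positive kernels. In particular, ergodicity may be dropped in the definition of $G(m,M)$.

*Proof.* Both quantities depend only on the law of $Z_{0:M}$, and they do so continuously by dominated convergence. Mix this law with a small multiple of the uniform law. The result $\nu$ is positive, and its first $M$ and last $M$ coordinates have the same law. It is therefore the stationary marginal of the ergodic chain with kernel $\nu(z_M\mid z_{0:M-1})$. ∎

Call a random variable a *regular sum of order $n$* if it is a sum of $O(n)$ independent terms whose laws belong to a fixed finite family, each law being integrable and bounded above. The information density of a channel with a finite input alphabet is integrable and bounded above.

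The next lemma is the standard soft covering argument [9, 10], in a form that also covers tree codes.

**Lemma A.2.** Let $\mathcal C$ be a random code and $B$ an independent uniform message in a finite set $\mathcal B$. Given $\mathcal C$ and $B=b$, let $O$ have density $L_b$ with respect to a probability measure $\nu$. Both $L_b$ and $\nu$ may depend on $\mathcal C$. Suppose that, for some $\sigma$-field $\mathcal G$,
$$
\mathbb E\Big[\frac1{|\mathcal B|}\sum_bL_b(O)\,\Big|\,\mathcal G\Big]\le1+\sum_{i=1}^k\frac{e^{X_i}}{K_i}.
$$
Then
$$
\mathbb E\,D(\mathrm{Law}(O\mid\mathcal C)\,\|\,\nu)\le\sum_{i=1}^k\mathbb E\log(1+e^{X_i}/K_i).\tag{4}
$$
If $k$ and $\varepsilon>0$ are fixed, each $X_i$ is a regular sum of order $n$, and $\log K_i\ge\mathbb EX_i+\varepsilon n$, then the right side is exponentially small in $n$.

*Proof.* The left side of (4) equals $\mathbb E\log\big(|\mathcal B|^{-1}\sum_bL_b(O)\big)$. Apply Jensen's inequality given $\mathcal G$ and subadditivity of $\log(1+x)$.

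For the last claim, use $\log(1+x)\le x^\rho/\rho$ for $0<\rho\le1$. Each term $\xi$ in the finite family satisfies $\log\mathbb Ee^{\rho\xi}=\rho\,\mathbb E\xi+o(\rho)$ as $\rho\downarrow0$. For a small fixed $\rho$, each summand in (4) is therefore at most $\rho^{-1}e^{-\rho\varepsilon n/2}$. ∎

Suppose the codewords are i.i.d. and $\nu$ is the law of $O$ averaged over the code. Conditioning on $B$, its codeword and $O$ verifies the hypothesis with $k=1$, $K_1=|\mathcal B|$ and $X_1=X:=\log L_B(O)$. When $X$ is a regular sum of order $n$, we have two consequences.

* **Covering.** Let $\log|\mathcal B|\ge\mathbb EX+\varepsilon n$. Suppose $O=(O',Z)$ and $\nu$ is a product whose last factor is $p$. By (4) and the chain rule, $\mathbb E\,D(\Pr(Z\in\cdot\mid O',\mathcal C)\|p)\to0$.
* **Decoding.** Let $\log|\mathcal B|\le\mathbb EX-\varepsilon n$. Shannon's threshold decoder [15] recovers $B$ with average error at most $\Pr(X\le\log|\mathcal B|+\varepsilon n/2)+e^{-\varepsilon n/2}$, which tends to zero.

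Both statements remain valid if the codewords are i.i.d. conditionally on a part of the code, with $\nu$ the corresponding conditional average.

### A.2 Proof of Proposition 3.1

The first bound holds because $\hat a_M\le\hat a_0=I_Y(p)$ and $a_m\ge0$.

For the second, put $b_j=\mathbb E\,I_T(\hat\pi_j)$. Concavity gives $\hat a_j-b_j=\mathbb E\,W(\hat\pi_j)\le W(p)$. The chain rule and data processing give
$$
\sum_{j=0}^Mb_j=I(Z_{0:M};T_{0:M})\le I(Z_{0:M};Y_{0:M})=\sum_{j=0}^Ma_j.
$$
Hence $\sum_{j=0}^M(\hat a_j-a_j)\le(M+1)W(p)$. All terms are nonnegative by (2). By monotonicity, the $M-m+1$ terms with $j\ge m$ are each at least $\hat a_M-a_m$. ∎

### A.3 Proof of Theorem 3.2

The upper bounds follow from Proposition 3.1. For (i), let $M\to\infty$ and then $m\to\infty$. It remains to construct sources.

*Step 1: part (i) and the case $\theta=0$.* Let $p$ maximize $W$, and fix $R>I_T(p)$. Draw $K=\lceil e^{nR}\rceil$ words of length $n$ with i.i.d. letters of law $p$, and transmit a uniformly chosen word.

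For $0\le t<n$, the information density of $O=(T_{1:t},Z_{t+1})$ has mean at most $nI_T(p)+\log|S|$. Covering applies uniformly in $t$. So there is a code for which
$$
\frac1n\sum_{t<n}\mathbb E\,I_Y\big(\Pr(Z_{t+1}\in\cdot\mid T_{1:t})\big)\ge I_Y(p)-o(1).
$$
Concatenate independent uniform words from this code and shift by a uniform phase. The resulting source is stationary and ergodic.

By concavity, revealing the phase can only lower $\hat a_\infty$. Given the phase, earlier blocks are independent of the current one. Thus $\hat a_\infty\ge I_Y(p)-o(1)$. By (2), $a_\infty$ is at most the entropy rate of the source, which is at most $n^{-1}\log K$.

Letting $n\to\infty$ and $R\downarrow I_T(p)$ proves (i). For each of these sources, $\hat a_M-a_m\to\hat a_\infty-a_\infty$ as $m,M\to\infty$. Since $\Gamma(0)=C_W$, this also settles $\theta=0$.

*Step 2: an inner code for $\theta>0$.* Fix $p$ with $W(p)>0$. Fix $g$ with $0<g<I_Y(p)$ and $(1-\theta)g<W(p)$. The supremum of all such $g$ is $\Gamma(\theta)$. For $\theta=1$ this uses that $\{W>0\}$ is dense, which follows from concavity. Put $R=I_Y(p)-g$, so that
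$$
(I_T(p)-R)_+=(g-W(p))_+<\theta g.
$$

Let $A$ be a random table of $K=\lceil e^{nR}\rceil$ rows of length $n$, with i.i.d. entries of law $p$. Let $Z_{1:n}$ be a uniformly chosen row. Its letters are i.i.d. with law $p$. Therefore
$$
\alpha:=\tfrac1nI(A;Y_{1:n})=I_Y(p)-\tfrac1nI(Z_{1:n};Y_{1:n}\mid A)\ge g-o(1).
$$
By (4), the inequality $\log(1+e^x)\le\log2+x_+$, and the law of large numbers in $L^1$,
$$
\beta:=\tfrac1nI(A;T_{1:n})\le(I_T(p)-R)_++o(1).
$$
Fix any sufficiently large $n$. Then choose $\gamma,\eta>0$ with $\beta<\gamma<(1-\eta)\theta\alpha$.

*Step 3: the outer code.* Let $h=\lceil M/n\rceil+1$. Draw independent copies $A_{b,i}$ of $A$, for $1\le b\le\lceil e^{\gamma M}\rceil$ and $i\in\mathbb Z/h\mathbb Z$.

For fixed tables, define a source as follows. Choose $B$ uniformly, once and for all. For each $i\in\mathbb Z$, independently choose block $i$ to be a uniform row of $A_{B,\,i\bmod h}$. Finally, shift by a phase $\Phi$ that is uniform modulo $nh$. This source is stationary, and the blocks that meet any window of length $M+1$ use distinct tables. The estimates below are averaged over the tables, with $M\to\infty$.

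*Step 4: the token observer.* Condition on $\Phi$, and take $B$ as the message and $O=(T_{1:M},Z_{M+1})$. The information density is a sum of independent block terms. All but at most two have mean $n\beta$. Since $n$ is fixed, it is a regular sum of order $M$, with mean at most $\beta M+O(1)$.

Averaged over the tables, $O$ has a product law with last factor $p$. Covering and concavity give $\hat a_M\ge I_Y(p)-o(1)$.

*Step 5: the raw observer.* Put $m'=\lfloor(1-\eta)m\rfloor$. Given $\Phi$, the complete blocks in $Y_{1:m'}$ have information density of mean $\alpha m'-O(1)$. This exceeds $\gamma M$ by a positive multiple of $M$. Decoding and Fano's inequality give $H(B\mid Y_{1:m'},\Phi)=o(M)$. By monotonicity and the chain rule,
$$
\begin{aligned}
(m-m')a_m&\le\sum_{j=m'}^{m-1}a_j=I(Z_{m'+1:m};Y_{m'+1:m}\mid Y_{1:m'})\le H(Z_{m'+1:m}\mid Y_{1:m'})\\
&\le\log(nh)+H(B\mid Y_{1:m'},\Phi)+\Big(\frac{m-m'}n+2\Big)\log K.
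\end{aligned}
$$
Since $m-m'\sim\eta\theta M$, we obtain $a_m\le n^{-1}\log K+o(1)$.

Some choice of tables therefore has $\hat a_M-a_m\ge I_Y(p)-n^{-1}\log K-o(1)$. Apply Lemma A.1, let $n\to\infty$, and take the supremum over $p$ and $g$. ∎

### A.4 Proof of Theorem 3.3

*Step 1: necessity.* The first condition in (3) is the tower property. In §A.2 we showed that $\sum_{j\le M}b_j\le\sum_{j\le M}a_j$. Dividing by $M+1$ and letting $M\to\infty$ gives the second condition. Both conditions are weakly closed, so $\mathcal R$ is compact.

By martingale convergence, $F(M,q)\to\mathbb E\|\pi_\infty Q-\hat\pi_\infty Q\|_{\rm TV}$. The formula in the theorem will thus follow once every law in $\mathcal R$ has been approximated.

*Step 2: reductions.* Fix $p_0$ with $W(p_0)>0$. Adding a small mass at $(p_0,p_0)$ makes the inequality in (3) strict.

Let $[\cdot]$ denote the cell in a fine finite partition of $\mathcal P(S)$. Replace $V$ by $\mathbb E[V\mid[V]]$ and $U$ by $\mathbb E[U\mid[U],[V]]$. Then perturb the probabilities of the values of $V$ to rational numbers, keeping the law of $U$ given $V$. These changes preserve the martingale condition and, when small, the strict inequality.

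We may therefore assume that $(U,V)$ takes finitely many values, and that some periodic sequence $(v_t)$ has frequencies $\mathrm{Law}(V)$. Given $\eta\in(0,1)$, choose rates $R,R_0$ and integers $\ell_0,\ell$ with
$$
\max\{\mathbb EI_T(V),(1-\eta)\mathbb EI_Y(U)\}<R<\mathbb EI_Y(U),\qquad I_T(p_0)<R_0<I_Y(p_0),
$$
$$
\ell_0\big(R_0-I_T(p_0)\big)>\log|S|,\qquad \ell\ge\ell_0/\eta.
$$

*Step 3: a tree code.* A *frame* consists of $\ell$ blocks of length $n$, where $n\to\infty$ through multiples of the period of $(v_t)$. Block $i$ carries an independent uniform message $B_i$. This message has $\lceil e^{nR_0}\rceil$ values if $i\le\ell_0$, and $\lceil e^{nR}\rceil$ values otherwise.

For $i>\ell_0$ and each prefix $b_{1:i-1}$, draw a *$u$-word* with independent coordinates $u_t\sim\mathrm{Law}(U\mid V=v_t)$. In the first $\ell_0$ blocks, set $u_t=v_t=p_0$ instead. For each prefix $b_{1:i}$, draw a *$z$-word* with independent coordinates $z_t\sim u_t$, using the $u$-word of $b_{1:i-1}$. The frame consists of the $z$-words along the path $B=B_{1:\ell}$.

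*Step 4: the token observer.* Fix a position. Let $O$ consist of all earlier tokens in the frame and the letter at that position. Let $\nu$ be its law when the letters are independent with laws $v_t$. Let $\mathcal G$ be generated by $B$, $O$ and all words along $B$.

Consider a path $b$ whose longest common prefix with $B$ has length $i$. It shares with $B$ the $z$-words of blocks $1,\dots,i$ and, if $i<\ell$, the $u$-word of block $i+1$. Its remaining words are drawn afresh. Hence $\mathbb E[L_b(O)\mid\mathcal G]=e^{X_i}$, where $X_i$ is the log-density of $O$ given the shared words.

The fraction of such paths is at most $1/K_i$, where $K_i$ is the number of prefixes of length $i$. We have $X_0=0$. Each other $X_i$ is a regular sum of order $n$, and
$$
\frac{\log K_i-\mathbb EX_i}n\ge-o(1)+\begin{cases}i\,(R_0-I_T(p_0)),&1\le i<\ell_0,\\ \ell_0(R_0-I_T(p_0))-\log|S|+(i-\ell_0)(R-\mathbb EI_T(V)),&i\ge\ell_0.\end{cases}
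$$
Here $\log|S|$ bounds the contribution per letter of the shared $u$-word. Both expressions are positive. By Lemma A.2 and the chain rule, the token observer's prediction of the letter at position $t$ is within $o(1)$ of $v_t$ in probability, uniformly over positions.

*Step 5: the raw observer.* Given $B_{1:i-1}$ and the current $u$-word, the $z$-words available in block $i$ are i.i.d. Since $R_0<I_Y(p_0)$ and $R<\mathbb EI_Y(U)$, decoding applies in every block. By a union bound, at the start of each block the raw observer knows all earlier messages with probability $1-o(1)$. Revealing these messages therefore changes its predictions by $o(1)$ in probability.

Now let $i>\ell_0$ and $t\le(1-\eta)n$. Given the earlier messages and the $u$-word, the information density of $(Y_{1:t-1},Z_t)$ within block $i$ has mean $t\,\mathbb EI_Y(U)+O(1)$. Since $R>(1-\eta)\mathbb EI_Y(U)$, covering shows that the raw prediction of $Z_t$ is within $o(1)$ of $u_t$ in probability.

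The empirical law of $(u_t,v_t)$ over the blocks $i>\ell_0$ converges in probability to $\mathrm{Law}(U,V)$. The excluded positions form a fraction at most $2\eta+o(1)$. So the empirical law of the two predictions along the frame has expected bounded-Lipschitz distance $O(\eta)+o(1)$ from $\mathrm{Law}(U,V)$. Fix a code with this property. By convexity, the same bound holds for the law of the two predictions at a uniform position.

*Step 6: stationarity.* Append $o(n)$ fixed letters so that the frame has prime length $N$, which is possible by the prime number theorem. Include two letters with different token laws, which exist because $I_T\not\equiv0$. Concatenate independent frames and shift by a uniform phase. This source is stationary and ergodic.

Given the phase, the sequence of token marginals is $N$-periodic and nonconstant. Since $N$ is prime, its $N$ shifts are distinct. The strong law along residue classes then recovers the phase from the infinite token past. Thus $(\pi_\infty,\hat\pi_\infty)$ is the pair of within-frame predictions at a uniform position. Let $n\to\infty$ and then $\eta\to0$. ∎

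## Appendix B. Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.1

*Proof of (i).* Let $\bar\psi_z$ be the cell average of $\psi_z=\psi(\cdot\mid z)$. On each cell, $\psi_z$ has oscillation at most $2L_\psi/s$, and hence variance at most $L_\psi^2/s^2$. Comparing $\mathrm{Law}(Y\mid Z,T)$ with $\mu$ conditioned on the cell gives
$$
W(p)\le\sum_zp(z)D(\psi_z\|\bar\psi_z)\le\max_z\int\frac{(\psi_z-\bar\psi_z)^2}{\bar\psi_z}\,d\mu\le\frac{L_\psi^2}{q_{\min}s^2}.
$$

Index the window by $1,\dots,M$, and put $A_t=(Y_{1:t-1},T_{t+1:M})$. Data processing and the chain rule give
$$
I(Y_{M+1};Y_{1:M}\mid T_{1:M})\le I(Z_{1:M};Y_{1:M}\mid T_{1:M})=\sum_{t=1}^M\mathbb E\,W\big(\Pr(Z_t\in\cdot\mid A_t)\big)\le MC_W.
$$
The left side is $\mathbb E\,D(P_r^M\|P_r^{M,q})$. Pinsker's and Jensen's inequalities give the total variation bound.

*Proof of (ii).* Let $S=\{\pm1\}^2$, let $\mu$ be Lebesgue measure, and set
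$$
\psi(y\mid a,b)=1+\frac a4\cos(2\pi y)+b\,h(y),\qquad h(y)=\frac{\sin(2\pi sy)}{4s}.
$$
Take independent uniform signs $B,A_1,\dots,A_M$, extend by $A_{t+M}=BA_t$, and put $Z_t=(A_t,B)$. This source is stationary.

Since $h$ integrates to zero on each cell, $B$ is independent of $(A_1,T_{1:M})$. Thus $\mathbb E[A_{M+1}\mid T_{1:M}]=0$. For the raw observer, summing over the signs gives
$$
\mathbb E\big|\mathbb E[A_{M+1}\mid Y_{1:M}]\big|=\int\frac{|\cos(2\pi y_1)|}4\,dy_1\cdot\frac12\int\Big|\prod_{t=2}^M(1+h(y_t))-\prod_{t=2}^M(1-h(y_t))\Big|\,dy_{2:M}.
$$
Keeping only the signs of the $h(y_t)$ bounds the second factor below by the total variation distance between two binomial laws. They have $M-1$ trials and parameters $\frac12\pm\frac1{4\pi s}$, so their distance is at least $c\min\{1,\sqrt M/s\}$.

Under either predictive law, the mean of $\cos(2\pi y)$ is one eighth of the conditional mean of $A_{M+1}$. Hence the total variation distance between the two laws is at least $\frac1{16}|\mathbb E[A_{M+1}\mid Y_{1:M}]|$. Lemma A.1 supplies an ergodic source. ∎

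### B.2 Proof of the upper bound in Theorem 4.2

Here and in §B.3, $c$ and $C$ denote positive constants that depend only on the channel.

From each token, form $\tilde Y_t$ by adding to the center of its cube an independent vector of density $s^d\chi(s\,\cdot)$, where $\chi(x)=\prod_i(1-|x_i|)_+$. Extend all functions periodically to $\mathbb R^d$. Given $Z_t=z$, the density of $\tilde Y_t$ is
$$
\tilde\psi_z(y)=\sum_{x\ \text{cube center}}\bar\psi_z(x)\,\chi(s(y-x)).
$$
The operator $\psi_z\mapsto\tilde\psi_z$ is positive and reproduces affine functions. Its value at $y$ uses only points within distance $C/s$ of $y$. Taylor's theorem gives $|\tilde\psi_z-\psi_z|\le C/s^2$, and so $D(\tilde\psi_z\|\psi_z)\le C/s^4$.

Condition on the source and apply Pinsker's inequality to the product laws. It follows that $(\tilde Y_{1:M},Y_{M+1})$ and $(Y_{1:M},Y_{M+1})$ are within $C\sqrt M/s^2$ in total variation.

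Now feed $\tilde Y_{1:M}$ to the optimal raw predictor. That predictor always returns a mixture of the $\psi_z$, so its log-loss is bounded in absolute value by $C$. Its expected loss therefore changes by at most $C\sqrt M/s^2$. The resulting rule uses only the tokens and independent noise, so the optimal token predictor does at least as well. Finally, the excess loss never exceeds $\log|S|$. ∎

### B.3 Proof of the lower bound in Theorem 4.2

We mix a source that looks independent with a code whose rate is within $O(M^{-1/2})$ of the mutual information. The two observers then disagree about which component they are watching.

*Step 1: one observation.* Use only two letters with distinct densities, and call them $\pm1$. Write
$$
\psi(y\mid z)=\psi_0(y)(1+zf(y)),
$$
where $\psi_0$ is the average of the two densities. The function $f$ is $C^2$ and satisfies $|f|\le1-c$. It is nonconstant, because $\int f\psi_0=0$ and $f\not\equiv0$.

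Let $\hat f$ be the cell average of $f$ under $\psi_0$. For a uniform sign $Z$, we have $\mathbb E[Z\mid Y]=f(Y)$ and $\mathbb E[Z\mid T]=\hat f(Y)$. Some partial derivative of $f$ is bounded away from zero on a ball. Hence, for $s\ge s_0$,
$$
|f-\hat f|\le C/s,\qquad \mathbb E(f(Y)-\hat f(Y))^2\ge c/s^2.
$$

Let $I>0$ and $J$ be the values of $I_Y$ and $I_T$ at the uniform law on $\{\pm1\}$, and put
$$
\delta=\log\frac{1+Zf(Y)}{1+Z\hat f(Y)}.
$$
Then $|\delta|\asymp|f(Y)-\hat f(Y)|$. Also $\mathbb E[\delta\mid Y]$ is a binary relative entropy comparable to $(f(Y)-\hat f(Y))^2$. Therefore
$$
|\delta|\le C/s,\qquad\mathbb E\delta^2\ge c/s^2,\qquad c/s^2\le\mathbb E\delta=I-J\le C/s^2.\tag{5}
$$
Enlarge $s_0$ so that $J\ge I/2$.

*Step 2: two null sources.* Write $G=G(M,M)$. For a stationary source of signs, put $g=\mathbb E[Z_{M+1}\mid Y_{1:M}]$ and $\hat g=\mathbb E[Z_{M+1}\mid T_{1:M}]$. The predictive densities are $\psi_0(1+gf)$ and $\psi_0(1+\hat gf)$. By (2), Pinsker's inequality and Lemma A.1,
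$$
\mathbb E(g-\hat g)^2\le CG.\tag{6}
$$

Let $N_\pm$ be the stationary sources in which $Z_{1:M}$ is uniform and $Z_{t+M}=\pm Z_t$. For $N_+$ we have $g=f(Y_1)$ and $\hat g=\hat f(Y_1)$. So
$$
G\ge c/s^2.\tag{7}
$$
This proves the claim for bounded $M$. From now on, $M$ exceeds a sufficiently large constant that does not depend on $s$.

*Step 3: a random mixture.* For $x\in\{\pm1\}^M$, let $O_x$ be the stationary source that repeats $x$ with a uniform phase. With indices taken modulo $M$, define
$$
L_\varphi(x)=\prod_{t=1}^M\big(1+x_{t+\varphi}f(Y_t)\big),\qquad\Lambda(x)=\frac1M\sum_{\varphi=0}^{M-1}L_\varphi(x).
$$
Define $\hat L_\varphi$ and $\hat\Lambda$ in the same way with $\hat f$. Then $\Lambda(x)$ and $\hat\Lambda(x)$ are the likelihood ratios of $O_x$ against $N_\pm$, for the raw and tokenized windows respectively.

Let $A\ge1$ be a constant to be fixed in Step 5. Draw $u$ uniformly from $[MI-3A\sqrt M,\,MI+3A\sqrt M]$, so that $u\ge0$, and put $K=\lceil e^u\rceil$. Independently draw uniform words $x^1,\dots,x^K$ and uniform $\xi_1,\dots,\xi_K\in\{1,2\}$.

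For each realization, let $Z^\pm$ be the normalized mixture that gives weight $1$ to $N_\pm$ and weight $\xi_ke^{-u}$ to $O_{x^k}$. The total weight is at most $5$. Both sources are stationary, and they give $Y_{1:M}$ the same law. The two posterior probabilities of the null component are
$$
w=\Big(1+\sum_k\xi_ke^{-u}\Lambda(x^k)\Big)^{-1},\qquad\hat w=\Big(1+\sum_k\xi_ke^{-u}\hat\Lambda(x^k)\Big)^{-1}.
$$

The sources differ only in how the null component continues. Thus
$$
g^+-g^-=2wf(Y_1),\qquad\hat g^+-\hat g^-=2\hat w\hat f(Y_1).
$$
Apply (6) to both sources, and use $|f-\hat f|\le C/s$ together with (7). This gives $\mathbb E[f(Y_1)^2(w-\hat w)^2]\le CG$ for every realization.

Now average over the realization. Each of the $K$ periodic components has probability at least $e^{-u}/5$. The words are exchangeable, and $\Lambda,\hat\Lambda$ are invariant under their cyclic shifts. Hence
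$$
\mathbb E_*\big[f(Y_1)^2(w-\hat w)^2\big]\le CG,\tag{8}
$$
where under $\mathbb E_*$ the window is generated from $x^1$ at phase zero. Under this law the pairs $(x^1_t,Y_t)$ are i.i.d. They are independent of $u$, the $\xi_k$ and the other words.

*Step 4: the other words cannot cancel the true one.* Put
$$
\lambda=\log\Lambda(x^1),\quad\hat\lambda=\log\hat\Lambda(x^1),\quad\alpha=e^{\lambda-u},\quad\hat\alpha=e^{\hat\lambda-u}.
$$
Let $V$ and $\hat V$ be the sums over $k\ge2$ in the definitions of $w$ and $\hat w$. Given $(u,x^1,Y_{1:M})$, each has mean $\frac32(K-1)e^{-u}\le\frac32$. So $V+\hat V\le6$ with conditional probability at least $1/2$. We have
$$
|w-\hat w|=\frac{|V-\hat V+\xi_1(\alpha-\hat\alpha)|}{(1+V+\xi_1\alpha)(1+\hat V+\xi_1\hat\alpha)}.
$$
For at least one of the two values of $\xi_1$, the numerator is at least $|\alpha-\hat\alpha|/2$. When $V+\hat V\le6$, the denominator is at most $49(1+\alpha)(1+\hat\alpha)$. Writing $\sigma(v)=(1+e^{-v})^{-1}$, we deduce from (8) that
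$$
\mathbb E_*\Big[f(Y_1)^2\big(\sigma(u-\lambda)-\sigma(u-\hat\lambda)\big)^2\Big]\le CG.\tag{9}
$$

*Step 5: the two likelihoods differ.* Put $\kappa=M/s^2$. We claim that, with probability at least $c$,
$$
|f(Y_1)|\ge c,\qquad|\lambda-MI|\le2A\sqrt M,\qquad|\lambda-\hat\lambda|\ge c(\sqrt\kappa+\kappa).\tag{10}
$$

Let $\delta_t$ be the variable $\delta$ for the pair $(x_t^1,Y_t)$, and let $X=\sum_{t=2}^M\delta_t$. By (5),
$$
\mathbb E_*X^2\ge c(\kappa+\kappa^2),\qquad\mathbb E_*X^4\le C(\kappa^2+\kappa^4).
$$
The Paley–Zygmund inequality gives $|X|\ge c(\sqrt\kappa+\kappa)$ with probability at least $c$. Since $X$ is independent of $Y_1$, this event and $|f(Y_1)|\ge c$ hold together with probability at least some constant $p_*>0$.

We omit the argument $x^1$ from now on. By Chebyshev's inequality, we can fix $A$ so that $|\log L_0-MI|\le A\sqrt M$ fails with probability at most $p_*/4$.

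It remains to control the wrong phases. Each of $\log L_\varphi$ and $\log\hat L_\varphi$ changes by at most $C$ when one pair $(x_t^1,Y_t)$ changes. For $\varphi=0$, their means are $MI$ and $MJ\ge MI/2$. For $\varphi\ne0$, their means are at most zero by Jensen's inequality, because $x^1_{t+\varphi}$ is independent of $Y_t$. By McDiarmid's inequality, outside an event of probability $2Me^{-cM}\le p_*/4$, both
$$
\rho=\sum_{\varphi\ne0}\frac{L_\varphi}{L_0}\qquad\text{and}\qquad\hat\rho=\sum_{\varphi\ne0}\frac{\hat L_\varphi}{\hat L_0}
$$
are at most $Me^{-MI/4}$.

For every $\varphi$ we have $|\log(L_\varphi/\hat L_\varphi)|\le CM/s$, and hence $|\log(\rho/\hat\rho)|\le CM/s$. On the event just described,
$$
|\rho-\hat\rho|\le\max(\rho,\hat\rho)\,|\log(\rho/\hat\rho)|\le CM^2e^{-MI/4}/s\le C/s.
$$
Consequently,
$$
\lambda=\log L_0-\log M+\log(1+\rho),\qquad\lambda-\hat\lambda=X+\delta_1+\log\frac{1+\rho}{1+\hat\rho}=X+O(1/s).
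$$
Since $|X|\ge c\sqrt M/s$, the error $O(1/s)$ is at most $|X|/2$ for large $M$. This proves (10) with probability at least $p_*/2$.

*Step 6: averaging over the size of the code.* The event (10) is independent of $u$. On this event, the range of $u$ contains $[\lambda-\sqrt M,\lambda+\sqrt M]$. For every real $h$,
$$
\int_{-\sqrt M}^{\sqrt M}\big(\sigma(v+h)-\sigma(v)\big)^2dv\ge\sigma'(1)^2\min\{h^2,|h|,\sqrt M\}.
$$
To see this, assume $h\ge0$ by symmetry. If $h\le1$, integrate over $v\in[-1,0]$. If $h>1$, integrate over $v\in[-\min\{h,\sqrt M\},0]$. For such $v$, the interval $[v,v+h]\cap[-1,1]$ has length at least one.

Take $h=\lambda-\hat\lambda$. By (10), $\min\{h^2,|h|\}\ge c\kappa$. Since $u$ has density $1/(6A\sqrt M)$, inequality (9) yields
$$
G\ge c\,\frac{\min\{\kappa,\sqrt M\}}{\sqrt M}=c\min\Big\{\frac{\sqrt M}{s^2},1\Big\}.\qquad∎
$$

## Appendix C. Proof of Corollary 5.1

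Take $m=\lfloor M/2\rfloor$ in Proposition 3.1. By (2), for all $r\ge M$,
$$
\mathbb E\,D(P_r\|P_r^{M,q})=\hat a_M-a_{r+1}\le(\hat a_M-a_m)+\Delta_m\le2C_W+\Delta_m.
$$
Pinsker's inequality and Theorem 4.1(i) give
$$
F(M,q)\le\sqrt{\Delta_m/2}+\frac{L_\psi}{s\sqrt{q_{\min}}}.
$$
The density of $P_r^{M,q}$ is a mixture of the channel densities, so it is $L_\psi$-Lipschitz. Replacing it by its cell averages, which is the effect of $\Xi\,q_\#$, moves it by at most $L_\psi/s$ in total variation. Finally, $\Xi$ is a stochastic kernel and does not increase total variation. The triangle inequality completes the proof. ∎
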